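# The Price of Forgetting: Recursive Feasibility of Sliding-Window Data-Driven Control of Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies when a controller that keeps only its last $T$ noisy samples of an unknown Lipschitz system can be recursively feasible for every plant compatible with those samples. We first consider fully actuated plants $x^+=\varphi(x)+u+w$ in dimension $n$, with an $L$-Lipschitz $\varphi$, noisy state measurements and unconstrained inputs. For large $L$, and up to constants depending on $n$, recursive feasibility is achievable if and only if $T\gtrsim L^n\log L$ and the constraint radius satisfies $R\gtrsim L\varepsilon$, where $\varepsilon$ is the effective noise level. A frozen data set needs only $O(L^n)$ samples and $R\gtrsim\varepsilon$. If $\varphi$ drifts at rate $\nu>0$, our controller attains a peak output of order $L\varepsilon+L^{n+1}\nu$, and no causal controller attains a smaller order. For sufficiently small noise, the construction extends to unknown input maps and to uniformly controllable and observable plants of known order with an unknown output map. When only Lipschitz constants and a state bound are known, no window length suffices unless the output constraint is vacuous.

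## 1. Introduction

Data-driven predictive controllers replace a plant model by recorded trajectories. Because real plants change, many of these controllers use a sliding window, in which each new sample displaces the oldest one. The closed loop must then produce the data that will later certify its own safety. This conflicts with regulation, since a well-regulated plant reveals little about itself. The same conflict causes bursting in adaptive control [4].

Farjadnia et al. [1] proposed a sliding-window controller for Lipschitz systems with bounded process and measurement noise. Their reachable sets rely on a covering radius of the data, and their safety theorem assumes feasibility at every step. They ask for necessary and sufficient conditions for recursive feasibility. The sliding-window scheme of [2] has closed-loop guarantees, but assumes that the closed-loop data stay persistently exciting; see also [3]. Lipschitz set-membership models [5] support recursively feasible designs when the data are retained [6].

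A second line of work concerns the limits of feedback for a fixed plant. Xie and Guo [7] found the critical Lipschitz constant $3/2+\sqrt2$ for scalar systems, and Liu [8] treated the vector case. Below the scalar threshold, finitely many selected samples suffice [9], and six are enough [10]. Above the threshold, feedback needs prior data, and these results do not say whether such data can be renewed in closed loop. For drifting plants, identification limits [12] and learning with a restricted data horizon [11] have been studied. We know of no matching bounds on the window length or the drift rate under hard constraints for Lipschitz plants.

This paper makes three contributions. Firstly, we answer the question of [1], up to constants, for fully actuated plants with a large Lipschitz bound (Corollary 1 and Theorem 4):

| | Number of samples | Constraint radius |
|---|---|---|
| Frozen data (sufficient) | $O(L^n)$ | $O(\varepsilon)$ |
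| Sliding window (necessary and sufficient) | $\Theta(L^n\log L)$ | $\Theta(L\varepsilon)$ |

The controller needs a suitable initial record and generates its own excitation afterwards. A covering condition like the one assumed in [1] is necessary, which rules out convergence to a set point (Theorem 5).

Secondly, we examine the prior knowledge that is required. Lipschitz constants and a state bound are not enough (Theorem 3). Uniform controllability and observability around a known equilibrium are enough when the noise is small (Theorem 2 and Corollary 2).

Finally, for drifting fully actuated plants, the same controller is order-optimal among all causal controllers, including those with unlimited memory and an exact initial model (Theorem 6).

We borrow nearest-neighbor cancellation from [7]. Counting visits to unfamiliar states is an idea from [7, 9, 13], and one step of the lower bound adapts shelf packing [15].

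Section 2 formulates the problem. Section 3 constructs the controllers, and Section 4 proves the lower bounds. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

### 2.1. Notations

We write $|\cdot|$ for the infinity-norm. Distances and Lipschitz constants refer to this norm. Logarithms have base 2.

### 2.2. Set Representations

The only zonotopes needed are the cubes $Q(c,r)=\{x:|x-c|\le r\}$, with $Q(r)=Q(0,r)$. The *bump* on $Q(p,s)$ with value $a$ is the map
$$x\mapsto a\max\{0,\,1-|x-p|/s\}.$$
A finite sum of bumps on cubes with disjoint interiors, each with $|a|\le\lambda s$, is $\lambda$-Lipschitz. This follows by splitting a line segment at the faces of the cubes.

### 2.3. Problem Statement

Consider the system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=Hx_t+v_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $|w_t|\le\bar w$ and $|v_t|\le\bar v$, with $\bar w>0$ and $\bar v\ge0$. The constraints are $u_t\in\mathcal U$ and $y_t\in\mathcal Y$. The unknown map $f$ belongs to a known class $\mathcal P$, called the *prior*.

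A record $(y_s,u_s,\dots,u_{t-1},y_t)$ is *explained* by $f$ if it satisfies (1) for some states and admissible noise. It is *consistent* if some $f\in\mathcal P$ explains it. A *window* $D$ is a record with $T\ge1$ transitions. Its exact reachable set is
$$\mathcal R(D,u)=\{y:(D,u,y)\text{ is consistent}\}.$$
Every valid over-approximation computed from $\mathcal P$ and $D$ contains this set. We write $D^+(u,y)$ for the window obtained by appending $(u,y)$ and dropping the oldest transition.

**Definition 1 (Recursively feasible set).** A nonempty set $\mathcal F$ of consistent windows is *recursively feasible* if every $D\in\mathcal F$ has its last output in $\mathcal Y$ and admits an input $u\in\mathcal U$ such that
$$D^+(u,y)\in\mathcal F\quad\text{for all }y\in\mathcal R(D,u).$$

This is the usual induction step of predictive control: feasibility now implies feasibility at the next step, for every plant that could have produced the current window. If a controller has this property and enforces the constraints, its feasible windows form such a set, whatever its cost, horizon or set representation. The set $\mathcal F$ may be small, for example a selection of very informative windows. A union of recursively feasible sets is recursively feasible.

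The definition does not cover arguments that use information about the plant found neither in the prior nor in the window. Theorem 6 has no such restriction.

A run is *$T$-consistent* if every $T+1$ consecutive transitions form a consistent record. The next lemma is a standard invariance argument [14].

**Lemma 1.** *Suppose a causal law, started from a consistent window $D_0$ with last output in $\mathcal Y$, satisfies the constraints on every $T$-consistent run. Then $D_0$ belongs to a recursively feasible set.*

*Proof.* Let $\mathcal F$ consist of all windows occurring on such runs. For $D\in\mathcal F$, choose a run ending in $D$, and let $u$ be the next input of the law. Each $y\in\mathcal R(D,u)$ extends that run $T$-consistently, so $D^+(u,y)\in\mathcal F$. ∎

### 2.4. Main Assumptions

We use three alternative priors. In the first two, $L\ge2$, $H=I$, $\mathcal U=\mathbb R^n$, $\mathcal Y=Q(R)$, and
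$$\varepsilon=\bar w+L\bar v .$$

**Assumption 1 (Additive input).** The prior consists of all maps $f(x,u)=\varphi(x)+u$ with $\varphi$ being $L$-Lipschitz.

Known invertible input and output matrices reduce to this form by a change of variables. The example in [1] has this input and output structure.

**Assumption 2 (Unknown input map).** For a known $\kappa\ge1$, the prior consists of all maps $f$ that are $L$-Lipschitz in $x$ and for which each $f(x,\cdot)$ is a bijection of $\mathbb R^n$ with
$$|u-u'|/\kappa\le|f(x,u)-f(x,u')|\le|u-u'|.$$

In the third prior, the input and output dimensions are arbitrary, and $Hx$ is replaced by an unknown map $\psi(x)$. The definitions above apply unchanged to pairs $(f,\psi)$.

**Assumption 3 (Hidden state).** There are known $n,p,q,\Lambda$ and known matrices $\Gamma,\Pi$ such that every pair $(f,\psi)$ in the prior satisfies the following.

1. The maps $f$ and $\psi$ are $\Lambda$-Lipschitz, with $f(0,0)=0$ and $\psi(0)=0$.
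2. With $f_0=f(\cdot,0)$, the map $\Omega(x)=\Pi\,(\psi(x),\psi(f_0x),\dots,\psi(f_0^qx))$ is a bijection of $\mathbb R^n$ with a $\Lambda$-Lipschitz inverse.
3. Let $\Phi(x,a)$ be the state reached from $x$ in $p$ noise-free steps under the input sequence $\Gamma a$, where $a\in\mathbb R^n$. Each $\Phi(x,\cdot)$ is a bijection of $\mathbb R^n$ with a $\Lambda$-Lipschitz inverse.

Items 2 and 3 are uniform versions of the observability and controllability rank conditions.

## 3. Recursively Feasible Data-driven Control

We begin with additive inputs. The controller divides time into *cycles* of $M$ steps and uses only the samples of the current and previous cycles. A window with $T\ge2M$ contains all of them.

### 3.1. Learning Phase

Let $d_s=y_{s+1}-u_s$. For a drift allowance $\nu\ge0$ and $s<t$, define
$$E_{ts}=L|y_t-y_s|+3\varepsilon+\nu(t-s).$$
Suppose the transitions at $s$ and $t$ come from $L$-Lipschitz maps that differ by at most $\nu(t-s)$ everywhere. Since $2\bar w+2(L+1)\bar v\le3\varepsilon$, we have
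$$|d_t-d_s|\le E_{ts}. \tag{2}$$
In particular, under Assumption 1, inequality (2) holds with $\nu=0$ on every $T$-consistent run whenever $t-s\le T$.

Let $s_t$ minimize $E_{ts}$ over the samples in use, and let $r_t$ be the minimum. For any *target* $z_t$, inequality (2) gives the reachable set
$$u_t=z_t-d_{s_t}\quad\Longrightarrow\quad y_{t+1}\in Q(z_t,r_t). \tag{3}$$

### 3.2. Control Phase

Set
$$\rho=\frac R{8L},\qquad J=\lceil\log 8L\rceil,\qquad M_0=\lceil10J(32L)^n\rceil .$$
Choose a grid $\mathcal G\subset Q(R-\rho)$ of $N=\lceil8L\rceil^n$ points such that the cubes $Q(z,\rho)$, $z\in\mathcal G$, cover $Q(R)$. A cycle is *complete* if every grid point is within $\rho$ of an output of that cycle.

A complete cycle certifies safety during the next one. However, it only guarantees predictions with an error of order $L\rho$, whereas renewing it requires an error of at most $\rho$. Algorithm 1 therefore waits until new data provide the missing accuracy.

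**Algorithm 1 (Control with data renewal).** At the start of each cycle, set the list $\mathcal Z=\mathcal G$. At each time $t$:

1. Compute $s_t$ and $r_t$.
2. If $\mathcal Z\ne\emptyset$ and $r_t\le\rho$, remove a point from $\mathcal Z$ and use it as $z_t$. Such a step is a *probe*.
3. Otherwise, if $\mathcal Z\ne\emptyset$, set $z_t=0$.
4. Otherwise, choose $z_t$ according to any cost, subject to $Q(z_t,r_t)\subseteq\mathcal Y$.
5. Apply $u_t=z_t-d_{s_t}$.

**Theorem 1.** *Let $L\ge2$, $M\ge M_0$, and*
$$R\ge\max\{48L\varepsilon,\ 16(32L)^{n+1}\nu,\ 4M\nu\}.$$
*Suppose that (2) holds at each time for the samples in use, that the initial data form a complete cycle, and that $y_0\in Q(R)$. Then Algorithm 1 is always feasible, $y_t\in Q(R)$ for all $t\ge0$, and every cycle is complete. Steps 2 and 3 are used fewer than $M_0$ times per cycle.*

*Proof.* We use induction over cycles. Suppose the previous cycle is complete and $y_t\in Q(R)$. Some output of that cycle is within $2\rho$ of $y_t$. Since $3\varepsilon\le\rho/2$,
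$$r_t\le2L\rho+\rho/2+2M\nu\le R .$$
Thus $z_t=0$ is feasible in step 4. By (3), each of steps 2–4 gives $y_{t+1}\in Q(R)$.

It remains to bound the number $P$ of steps in the cycle that begin with a nonempty list. These steps form an initial segment of the cycle. Define the *level* of $x\ge0$ as the least integer $j\ge0$ with $x\le2^j\rho$. Let $a_t$ and $b_t$ be the levels of $|y_t|$ and $r_t$. Both are at most $J$. Whenever step 3 is used, $b_t\ge1$ and $a_{t+1}\le b_t$.

Fix $a\ge0$ and $1\le b\le J$, and put $\theta=2^{b-3}\rho$, so that $3\varepsilon\le2\theta$. Two times $s<t$ in the segment with levels $(a,b)$ satisfy $E_{ts}\ge r_t>4\theta$. Hence
$$L|y_t-y_s|>\theta\quad\text{or}\quad\nu(t-s)>\theta .$$
Cover $Q(2^a\rho)$ by $\lceil16L2^{a-b}\rceil^n$ cubes of side $\theta/L$. Each contains the outputs of at most $1+P\nu/\theta$ such times. Since $2^b\le16L$, the number of times with levels $(a,b)$ is at most
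$$(32L)^n\,2^{-n(b-a)}\,\bigl(1+8P\nu2^{-b}/\rho\bigr). \tag{4}$$

Now sum $1+a_{t+1}-a_t$ over the segment. The sum telescopes and is at least $P-J$. Each of the at most $N$ probes contributes at most $J+1$. Each use of step 3 contributes at most $1+b_t-a_t$, which is nonpositive if $b_t<a_t$. By (4) and $\sum_{i\ge0}(i+1)2^{-ni}\le4$,
$$P-J\le N(J+1)+4(32L)^n\bigl(J+8P\nu/\rho\bigr).$$
The condition on $R$ makes the coefficient of $P$ on the right at most $1/2$. Moreover,
$$J+N(J+1)\le3J(9L)^n<J(32L)^n.$$
Therefore $P<10J(32L)^n\le M_0$. Every grid point is probed before the last step of the cycle, so the cycle is complete by (3). ∎

**Corollary 1.** *Let Assumption 1 hold, with $R\ge48L\varepsilon$ and $T\ge2M_0$. Then there is a recursively feasible set containing a window of every plant in the prior.*

*Proof.* Take $M=M_0$ and $\nu=0$. Each plant has a noise-free trajectory in $Q(R)$ whose last cycle visits all of $\mathcal G$. Apply Theorem 1 and Lemma 1, and take the union over plants. ∎

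**Remark 1.** The required window length does not depend on $R/\varepsilon$. With a longer cycle, the user's cost selects the input for a fraction at least $1-M_0/M$ of the time.

**Remark 2.** Suppose instead that samples of a fixed plant can be placed offline and kept. A grid of $\lceil2L\rceil^n$ samples covers $Q(R)$ with radius $R/(2L)$. With target $0$, (3) gives $|y_{t+1}|\le R/2+3\varepsilon$. Hence $R\ge6\varepsilon$ suffices for frozen data.

### 3.3. Unknown Input Maps and Hidden States

If the input map is unknown, a probe can miss its target. Failed attempts are informative, however, and their number can be bounded.

**Theorem 2.** *Let Assumption 2 hold. There is $C=C(n,\kappa)$ such that, if $R\ge CL^2\varepsilon$ and $T\ge CL^n\log L$, some recursively feasible set contains a window of every plant in the prior.*

*Proof.* Implied constants depend only on $n$ and $\kappa$. We take $\nu=0$ and again use cycles of length $M\le T/2$. The only property of the run that we use is that any $T+1$ or fewer consecutive transitions satisfy
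$$y_{s+1}=f(y_s,u_s)+e_s,\qquad|e_s|\le3\varepsilon/2, \tag{5}$$
for some $f$ in the prior.

*Aiming.* To *aim at* $z$ means to choose $u_t$ such that, for every sample $s$ in use,
$$|z-y_{s+1}|-E_{ts}\le|u_t-u_s|\le\kappa\bigl(|z-y_{s+1}|+E_{ts}\bigr). \tag{6}$$
Such an input exists: take $f$ satisfying (5) on the window and solve $f(y_t,u_t)=z$. By (5), $|y_{t+1}-y_{s+1}|\le|u_t-u_s|+E_{ts}$. With $\mu=\kappa+1$, the *miss* therefore satisfies
$$|y_{t+1}-z|\le\mu\bigl(|z-y_{s+1}|+E_{ts}\bigr). \tag{7}$$

*The law.* Put $\rho=R/(16\mu^2L)$, and take $C$ large enough that $12\varepsilon\le\rho/L$. Choose a grid of $O(L^n)$ points in $Q(R/2)$ with covering radius $\rho$. A *round trip* to a grid point $z$ is a pair of transitions with
$$|y_s|\le\rho/L,\qquad|y_{s+1}-z|\le\rho,\qquad|y_{s+2}|\le L\rho .$$
Each cycle starts with all grid points on a list. The controller probes, by aiming at the first listed point, whenever the list is nonempty, $|y_t|\le\rho/L$, and the preceding step was not a probe. Otherwise it aims at $0$. A point leaves the list when a probe to it and the following step form a round trip.

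*Safety.* Suppose the previous cycle contains a round trip to every grid point, and that $y_t\in Q(R/2+4\mu\rho)\subseteq Q(R)$. Applying (7) to the first transition of a round trip shows that a probe misses by at most $4\mu\rho$.

Also, $y_t$ is within $(4\mu+2)\rho$ of the middle output of some round trip. Applying (7) to its second transition shows that aiming at $0$ misses by at most $\mu(4\mu+4)L\rho\le R/2$. In both cases $y_{t+1}\in Q(R/2+4\mu\rho)$.

*Counting.* Fix a target, a cube of radius $r$, and $\theta\ge\rho/L$. Consider the steps of a cycle that aim at this target from this cube and have a miss in $(\theta,2\theta]$. Split the cube into cells of side at most $\theta/(4L)$. For two such steps starting in the same cell, $E_{ts}\le\theta/2$, so (6) gives
$$\theta/2<|u_t-u_s|\le5\kappa\theta/2 .$$
Each cell thus accounts for at most $\lceil5\kappa\rceil^n$ steps. The total is
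$$O\bigl((1+Lr/\theta)^n\bigr). \tag{8}$$

Apply (8) with $r=\rho/L$ and dyadic values of $\theta$ from $\rho$ to $4\mu\rho$. For each grid point, only $O(1)$ probes miss by more than $\rho$. Next apply it with $r=\rho$ and dyadic values of $\theta$ from $L\rho$ to $R/2$. For each grid point, only $O(1)$ accurate probes are followed by a miss above $L\rho$. Hence there are $O(L^n)$ probes per cycle.

Let $a_t$ be the least integer $j\ge0$ with $|y_t|\le2^j\rho/L$. Then $a_t\le J'$ for some $J'=O(\log L)$. Sum $1+a_{t+1}-a_t$ over the $P$ steps with a nonempty list. Probes and the steps following them contribute $O(L^nJ')$. Every other step aims at $0$ and has $a_t\ge1$. By (8), the number of these with $(a_t,a_{t+1})=(a,a+i)$, $i\ge0$, is $O(1+L^n2^{-ni})$. Therefore
$$P-J'\le O(L^nJ')+J'\sum_{i=0}^{J'}(i+1)\,O(1+L^n2^{-ni})=O(L^n\log L).$$
Choosing $M$ above the resulting bound on $P$ closes the induction.

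Each plant has a noise-free trajectory $0,z,0,z',0,\dots$, which provides the initial window. Lemma 1 completes the proof. ∎

**Corollary 2.** *Let Assumption 3 hold, and let $\mathcal U$ and $\mathcal Y$ be neighborhoods of the origin. There is a window length $T$, depending only on the known quantities in Assumption 3, such that for all sufficiently small $\bar w,\bar v$ some recursively feasible set contains a window of every plant in the prior.*

*Proof.* Divide time into blocks of length $q+p$. In block $k$, apply zero input for $q$ steps and multiply the $q+1$ stacked outputs by $\Pi$ to obtain $\zeta_k$. Then apply the sequence $\Gamma a_k$. On any record explained by one plant,
$$\zeta_{k+1}=F(\zeta_k,a_k)+e_k,\qquad F(\zeta,a)=\Omega\bigl(\Phi(f_0^q\Omega^{-1}\zeta,\,a)\bigr),$$
with $|e_k|=O(\bar w+\bar v)$ uniformly over the prior. After a fixed rescaling of $a$, the map $F$ has the properties in Assumption 2 with known $L$ and $\kappa$.

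Apply the law of Theorem 2 to $\zeta_k$, with a radius $R$ and window length $T'$. If $T\ge(T'+2)(p+q)$, then $T$-consistency implies (5) for the block system, with a noise level $O(\bar w+\bar v)$. Thus $|\zeta_k|\le R$ whenever the noise is small relative to $R$.

Since $F(0,0)=0$, every completed block has $|a_s|\le\kappa(R+LR+|e_s|)$. By (6), the current $a_k$ is also $O(R)$. Each output lies in a consistent record together with the measurements that formed the latest $\zeta_k$. The Lipschitz bounds then show that this output is $O(R)$.

Choose $R$ small enough for the constraints. Start from the noise-free block trajectory $0,z,0,z',\dots$, preceded by zeros, and apply Lemma 1. ∎

## 4. Limits of Sliding-Window Control

In the proofs about a recursively feasible set $\mathcal F$, the inputs are those provided by Definition 1. We choose the outputs. As long as the run is $T$-consistent, its windows stay in $\mathcal F$ and its reachable sets lie in $\mathcal Y$.

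### 4.1. Prior Knowledge

One might hope to select $\mathcal F$ so that it contains only data from benign plants. Noise prevents this.

**Lemma 2.** *Let $\mathcal P$ be convex, and suppose any two of its members have a bounded difference on $\{(x,u):Hx\in\mathcal Y,\ u\in\mathcal U\}$. Then every recursively feasible set contains a noise-free window of every $g\in\mathcal P$.*

*Proof.* Take a window in $\mathcal F$, explained by some $f$. Continue with $f$ and zero noise for $T+1$ steps. The resulting window is noise-free and lies in $\mathcal F$. It is also explained by any $f'\in\mathcal P$ within $\bar w$ of $f$ on the stated set, because the difference can be attributed to process noise. Continue with $f'$ and repeat. Finitely many such changes along the segment from $f$ to $g$ reach $g$. ∎

The next prior expresses the smoothness, Lipschitz and state-bound assumptions of [1].

**Theorem 3.** *Let the state space be $Q(\eta)$ with $\eta>\bar w$, and let $\mathcal U\neq\emptyset$. Let $\mathcal P$ consist of all $C^2$ maps $Q(\eta)\times\mathcal U\to Q(\eta-\bar w)$ with prescribed componentwise Lipschitz bounds. For every $T$, a recursively feasible set exists if and only if $HQ(\eta)+Q(\bar v)\subseteq\mathcal Y$.*

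*Proof.* If the inclusion holds, take all consistent windows. Conversely, Lemma 2 gives a window in $\mathcal F$ for each constant map with value $c\in Q(\eta-\bar w)$. For any input, its reachable set contains $H(c+Q(\bar w))+Q(\bar v)$. Taking the union over $c$ gives the inclusion. ∎

### 4.2. Window Length and Constraint Radius

For $L\ge2^{10}$, let $\lambda$ be the power of two with $L/8<\lambda\le L/4$. Define
$$m=\tfrac14(\lambda/16)^n,\qquad K=\log\lambda-6,\qquad c_t=\tfrac L2y_t+u_t .$$
Both $m$ and $K$ are positive integers. The following lemma converts measurement noise into process noise.

**Lemma 3.** *Suppose a finite record satisfies $y_{t+1}=c_t+g_t(y_t)+e_t$, where each $g_t$ is $\lambda$-Lipschitz and $|e_t|\le\varepsilon/8$. Then it is generated, with admissible noise, by the $L$-Lipschitz maps $\varphi_t(x)=\frac L2x+g_t(x)$.*

*Proof.* Write $e_t=w_t+e_t'$ with $|w_t|\le\bar w$ and $|e_t'|\le L\bar v/8$. By the contraction principle, $\varphi_t$ is a bijection with a $(4/L)$-Lipschitz inverse. Set $v=0$ at the final time. Working backwards, define $x_t=y_t-v_t$ by
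$$\varphi_t(x_t)=\varphi_t(y_t)+e_t'-v_{t+1}.$$
Then $x_{t+1}=\varphi_t(x_t)+u_t+w_t$. By induction, $|v_t|\le(4/L)(L\bar v/8+\bar v)\le\bar v$. ∎

**Theorem 4.** *Let Assumption 1 hold with $L\ge2^{10}$. If a recursively feasible set exists, then*
$$R\ge\frac{L\varepsilon}{1024}\qquad\text{and}\qquad T>\frac1{40}\Bigl(\frac L{128}\Bigr)^n\log L .$$

*Proof.* A *room of size $h$* is an open cube $h(4i+(1,2)^n)$ with $i\in\mathbb Z^n$. Rooms of size $h$ miss the lattice $4h\mathbb Z^n$ and are disjoint from all rooms of size $2h$. Every point is within $2h$ of that lattice and within $2h$ of the center of a room of size $h$.

*The radius.* By Lemma 2, we may start from a noise-free window of $\varphi(x)=Lx/2$. Put $h_0=\varepsilon/64$. By Lemma 3 with $g_t=0$, noise alone can place each output anywhere in $Q(c_t,8h_0)$.

In a *prelude* of $T+1$ steps, place the outputs on $4h_0\mathbb Z^n$. The window now has no output in a room of size $h_0$. If we next move to the center of such a room, a bump on that room makes a whole cube of radius $\lambda h_0/2$ reachable. Hence
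$$R\ge\lambda h_0/2\ge L\varepsilon/1024.$$

*The schedule.* Suppose $T\le mK$. After the prelude, we instead run epochs $k=0,1,\dots$. Epoch $k$ uses rooms of size $h=2^kh_0$ and consists of $K$ stages of $m$ outputs each. In stage $j=0,\dots,K-1$, each output is the center of an open cube, called its *cell*, of side
$$\sigma_j=2^{j+5}h/\lambda\le h/4 .$$
We require the cell to lie in a room and to be disjoint from the earlier cells of the epoch. We also require its center to lie in $Q(c_t,r)$, where
$$r=\lambda\sigma_j/4=2^{j+3}h .$$

*Finding a cell.* Fill each room from one side with consecutive slabs perpendicular to the first axis. A slab opened in stage $j$ has thickness $\sigma_j$ and is tiled by cells of that side. When a room is used, take a free cell from a slab of the current stage. Open a new slab only if there is no such cell.

If a room cannot supply a cell, its unused part lies in at most one slab from each earlier stage and a remainder thinner than $\sigma_j$. Their total thickness is less than $2\sigma_j\le h/2$. Thus used cells occupy more than half of that room.

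The cube $Q(c_t,r)$ contains at least $r/(2h)-1\ge r/(4h)$ whole rooms along each axis. Their total volume is at least $(r/4)^n=4m\sigma_j^n$. The cells used so far in the epoch have total volume at most
$$m\sum_{i\le j}\sigma_i^n<2m\sigma_j^n .$$
Hence one of these rooms can supply a cell.

*Consistency.* The first move after the prelude has $r=8h_0$ and is produced by noise. Every later move starts at the center of a cell whose side is at least half that of the new cell. This also holds between epochs, since $h/8\ge\sigma_0/2$. A $\lambda$-Lipschitz bump on the old cell can therefore take the required value $y_{t+1}-c_t$.

Since $T\le mK$, the starting times of any $T+1$ consecutive transitions meet at most two consecutive epochs, counting the prelude as one. Their cells are pairwise disjoint and contain none of the prelude outputs among them. The sum of their bumps is $\lambda$-Lipschitz, so Lemma 3 explains these transitions by a single plant. The run is thus $T$-consistent.

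At the end of epoch $k$, the same argument shows that a whole cube of radius $\lambda2^kh_0/8$ is reachable. For large $k$, it does not fit in $Q(R)$. This contradiction gives $T>mK$. Finally, $m>\frac14(L/128)^n$ and $K>\log L-9\ge\frac1{10}\log L$. ∎

**Remark 3.** The prior of Assumption 2 contains that of Assumption 1. If a recursively feasible set for the larger prior contains a window of an additive plant, then all such windows in it form a recursively feasible set for the smaller prior. Hence the order $L^n\log L$ in Theorem 2 is also optimal for fixed $n$ and $\kappa$.

### 4.3. Necessity of Covering

**Theorem 5.** *Let Assumption 1 hold with $L>20$, and let $D$ belong to a recursively feasible set. Suppose an $(L/2)$-Lipschitz map $\varphi$ explains $D$, and let $\mathcal S$ be the corresponding set of states. Then, for some $\delta\ge10\bar w$, there is a cube of radius $L\delta/20$ whose points all lie within $\delta$ of $\mathcal S$. In particular,*
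$$\operatorname{diam}\mathcal S\ge(L-20)\bar w .$$

*Proof.* Continue the run with $\varphi$ and zero measurement noise. Let $G=2\bar w\mathbb Z^n$ and $G'=G+(\bar w,\dots,\bar w)$. At every step, process noise can move the state to either lattice.

If a reachable point of $G'$ has distance at least $\bar w$ from all original states that will remain in the window, move there and call it $p_0$. Otherwise move to a reachable point of $G$, which is then within $3\bar w$ of $\mathcal S$. The first case occurs within $T+1$ steps, because the original states expire.

Put $s_0=\max\{\bar w,\operatorname{dist}(p_0,\mathcal S)-3\bar w\}$. The interior of $Q(p_0,s_0)$ contains no other state of the current window. This cube and all states visited so far lie within $5s_0$ of $\mathcal S$.

Inductively, suppose the state is $p_j$, and the interior of $Q(p_j,s_j)$ avoids the earlier cubes and the other states of the window. Suppose also that all cubes and states so far lie within $5s_j$ of $\mathcal S$. Adding an $(L/2)$-Lipschitz bump on $Q(p_j,s_j)$ makes a cube of radius $Ls_j/2$ reachable. The plant remains $L$-Lipschitz because the bumps are disjoint.

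If this reachable cube has a point at distance $d>10s_j$ from $\mathcal S$, take it as $p_{j+1}$ and put $s_{j+1}=d/2$. Every point of $Q(p_{j+1},s_{j+1})$ is farther than $5s_j$ from $\mathcal S$, so the induction continues.

Since $s_{j+1}>5s_j$ and $Ls_j/2\le R$, the process stops. The last reachable cube then lies within $\delta=10s_j$ of $\mathcal S$. Comparing two opposite corners gives $\operatorname{diam}\mathcal S\ge(L/10-2)\delta$. ∎

Consequently, for $L>20$ a recursively feasible controller cannot make the state converge, even if the true map is $\varphi=0$ and the noise happens to vanish.

### 4.4. Drifting Plants

We now drop Definition 1 and every restriction on memory. Consider
$$x_{t+1}=\varphi_t(x_t)+u_t+w_t,\qquad y_t=x_t+v_t,\qquad y_0=0,$$
where each $\varphi_t$ is $L$-Lipschitz and $\sup_x|\varphi_{t+1}(x)-\varphi_t(x)|\le\nu$. The controller knows $\varphi_0$ exactly. Let $R^*$ be the infimum, over deterministic causal laws, of the worst-case value of $\sup_t|y_t|$.

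**Theorem 6.** *For $L\ge2^{10}$, every $L$-Lipschitz $\varphi_0$, and every $\nu>0$,*
$$\max\Bigl\{\frac{L\varepsilon}{1024},\ \frac\nu4\Bigl(\frac L{128}\Bigr)^{n+1}\Bigr\}\le R^*\le\max\bigl\{48L\varepsilon,\ 16(32L)^{n+1}\nu\bigr\}.$$
*Algorithm 1 with $M=M_0$ achieves the upper bound.*

*Proof.* Initialize Algorithm 1 with an artificial complete cycle, using $y_s\in\mathcal G$ and $d_s=\varphi_0(y_s)$. Inequality (2) holds, and $4M_0\le16(32L)^{n+1}$. Theorem 1 gives the upper bound.

For the lower bound, suppose a law guarantees $|y_t|\le R$. We first take $\varphi_0(x)=Lx/2$ and construct records as in Lemma 3, with $g_0=0$ and $g_t$ drifting at rate at most $\nu$.

*Hidden rooms.* Suppose that, from some time on, the outputs and the supports of $g_t$ avoid all rooms of size $h$, while a room center remains reachable at each step. Wait more than $\lceil\lambda h/(2\nu)\rceil$ steps, and then move to a room center.

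For any $|a|\le\lambda h/2$, add a bump on that room whose value grows linearly from $0$ to $a$ during the wait. This preserves the Lipschitz and drift bounds. It changes no output up to the arrival in the room, and hence no input. The next output is shifted by $a$. Therefore
$$R\ge\lambda h/2. \tag{9}$$
The prelude in the proof of Theorem 4, continued as long as needed, achieves this with $h=\varepsilon/64$. This gives the first lower bound.

*Avoiding rooms by drift alone.* Put $e_t=0$, $r_t=\nu\min\{t,m\}$, $h=\nu m/8$ and $y_1=c_0$. For $t\ge1$, choose $y_{t+1}\in Q(c_t,r_t)$ such that:

- it has distance at least $2r_{t+1}/\lambda$ from the last $2m$ outputs;
- if $t\ge m$, its first coordinate has distance at least $h/2$ from $h(4\mathbb Z+(1,2))$.

Since $r_{t+1}\le2r_t$, the first condition excludes a volume fraction of at most $2m(4/\lambda)^n\le1/8$. The second excludes at most $1/2$, because the cube then has side $16h$. A choice is therefore always possible.

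For each $t\ge1$, place a bump with value $y_{t+1}-c_t$ on $Q(y_t,r_t/\lambda)$. Multiply it by a time factor that rises linearly from $0$ at time $t-\min\{t,m\}$ to $1$ at time $t$, and falls linearly to $0$ at time $t+m$. Outside this interval the factor is zero. Let $g_s$ be the sum of these bumps at time $s$.

Bumps whose indices differ by less than $2m$ have cubes with disjoint interiors. Other pairs are never active during the same step. Hence $g_0=0$, each $g_s$ is $\lambda$-Lipschitz, the drift is at most $\nu$, and $g_t(y_t)=y_{t+1}-c_t$.

From time $2m$ on, the outputs and supports avoid the rooms, since $r_t/\lambda<h/2$. A room center is always reachable, since $r_t=8h$. Thus (9) gives
$$R\ge\lambda\nu m/16=\tfrac\nu4(\lambda/16)^{n+1},$$
which implies the second lower bound.

*General $\varphi_0$.* Begin with zero noise, and let $\varphi_t(x)$ be the coordinatewise median of $\varphi_0(x)-t\nu$, $Lx/2$ and $\varphi_0(x)+t\nu$. These maps satisfy the Lipschitz and drift bounds. After finitely many steps, they equal $Lx/2$ on a cube whose interior contains all states and supports used above.

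Freeze this map and add the same $g_t$, after some idle steps with $g_t=0$ and $e_t=0$. During these steps, the construction in Lemma 3 gives $v_t=(2/L)v_{t+1}$. With enough idle steps, the first of these measurement errors is at most $\bar w$. The preceding process noise then supplies the required shift of the state. ∎

**Remark 4.** For $\nu=0$, the law $u_t=-\varphi_0(y_t)$ gives $R^*\le2\varepsilon$. Thus arbitrarily slow drift raises the optimal peak by a factor of order $L$.

## 5. Illustrative Example

The following example can be checked by hand. Under Assumption 1, take $n=1$, $L=6$, $\bar w=1$ and $\bar v=0$. By Remark 2, twelve frozen samples at $\pm0.5,\dots,\pm5.5$ certify $|x_t|\le6$ forever.

Now suppose a sliding-window controller has settled, so that its window contains only zero inputs and outputs. This window is explained by every $6$-Lipschitz map with $\varphi(0)=0$. Whatever the next input is, noise can give $|x_1|\ge1$.

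If $|x_k|=d$, a bump on $Q(x_k,d/2)$ can take either value $\pm3d$. For any input, one of these values gives $|x_{k+1}|\ge3d$. The intervals used in successive steps have disjoint interiors. Thus a single plant compatible with the window produces $|x_k|\ge3^{k-1}$, and the settled window certifies no bounded constraint, however long it is.

Algorithm 1 avoids such windows. Corollary 1 guarantees recursive feasibility with $R=288$ and $T=23040$. These values reflect constants that we have not optimized.

## 6. Conclusion

For fully actuated plants with a large Lipschitz bound, a sliding window can sustain its own safety certificate exactly when $T\gtrsim L^n\log L$ and $R\gtrsim L\varepsilon$, up to constants depending on the dimension. Compared with frozen data, forgetting costs at least a logarithmic factor in samples and a factor of order $L$ in constraint radius. The loss in radius applies to every controller once the plant can drift, and the proposed algorithm is order-optimal in that setting.

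Several questions remain open. Our upper and lower constants differ by factors exponential in $n$. We do not know whether the radius $L^2\varepsilon$ in Theorem 2 is necessary. For hidden states, we proved that a finite window suffices but did not determine its optimal length. Finally, the lower bounds of Sections 4.2–4.4 use the full Lipschitz class, and a known curvature bound may permit shorter windows.
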